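\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Regret Balancing Below $\sqrt T$:\\ Optimal Bandit and RL Model Selection Under Any Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider model selection among $M$ black-box algorithms for contextual bandits or episodic reinforcement learning. Existing general strategies pay $\sqrt T$ even when the best base algorithm has logarithmic regret, unless whole algorithms or policies are separated by a gap. We show that a margin between actions suffices, provided the learner can ask an idle base which action it would have taken. Our strategy compares two bases only on the episodes in which they disagree. If the best base has a known regret bound $U$ and the margin is $\Delta_0$, the regret is $O(MU)+\widetilde O(M/\Delta_0)$, with a second term independent of $T$. The state space is arbitrary and initial states may be adversarial. More generally, for every margin profile and every list of base complexities, we determine the achievable regret guarantees up to logarithmic factors: each is attained by regret balancing with suitable weights. Ties between optimal actions restore the $\sqrt T$ lower bound for black boxes. For optimistic bases that share their value functions, a second strategy handles ties as well.
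\end{abstract}

\section{Introduction}

We study a learner that has several bandit or reinforcement learning (RL) algorithms at hand and knows only that one of them suits the environment. For example, a recommender could be run by a linear bandit algorithm, or by an RL algorithm that models the effect of a recommendation on the rest of the session. If the best action in most states is clearly better than the second best, the suitable algorithm typically has regret far below $\sqrt T$ after $T$ episodes. We ask whether such a guarantee survives model selection.

The standard strategies lose it. \textsc{Corral}~\citep{ALNS17} and its stochastic version~\citep{PPA20} have an overhead of at least $\sqrt{MT}$. Our starting point is the regret balancing strategy of \citet{APP20}, whose regret is at most $M$ times a known bound for the best base. That result has two restrictions: the optimal value must be the same in every round, and the bound must be at least of order $\sqrt T$. The second restriction arises because the total reward of a base reveals its pseudo-regret only to within $\sqrt T$. It is supported by an $\Omega(\sqrt T)$ lower bound of \citet{PPA20}, and \citet{APP20} conclude that logarithmic regret is out of reach for model selection.

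Later work allows a different candidate bound for each base~\citep{PDGB20,CDP20,CDD21}, estimates the bounds from data~\citep{PDG24}, and treats adversarial contexts for nested classes~\citep{PDGB20,PDG22}. Trade-offs between bases have been studied at rates of $\sqrt T$ and above~\citep{Lat15,MZ21,ZN22}. Faster rates are known when the wrong bases are separated from the best one by a gap~\citep{AMM21,PDGB20}, or when all suboptimal policies are~\citep{WDZ22}. Neither condition follows from a margin between actions, since on a large state space a wrong base can err in a $1/\sqrt T$ fraction of the states. \citet{TPT22} list it as an open question whether the $\sqrt T$ dependence of general model selection can be improved.

In this paper, we remove both restrictions and determine the optimal rates. We need one addition to the protocol: the learner may ask a base that is not playing which action it would have taken. Two policies generate the same trajectory until they first disagree. The difference of their values can therefore be estimated from the episodes with a disagreement, and the noise of all other episodes can be discarded. Under a margin condition, most disagreements cost one of the two bases some regret, so the remaining noise is controlled by the regret itself. With a common bound for all bases, this preserves rates from bounded regret upward (Theorem~\ref{thm:common}). The bases are not modified, and the strategy does not use the margin.

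We then allow the bases to have different complexities $c_1,\dots,c_M$. Let $\Psi(c)$ be the regret bound that one algorithm of complexity $c$ has under the margins of the environment. This is at most of order $\sqrt{cT}$ in general, $c/\Delta_0$ under a margin $\Delta_0$, and $c^{\frac{1+\alpha}{2+\alpha}}T^{\frac1{2+\alpha}}$ under Tsybakov's condition. For any weights $p_j$ with sum at most one, regret balancing has regret
\begin{equation}\label{eq:frontier}
\widetilde O\Big(\Psi(c_i/p_i)+\sum_{j=1}^M p_j\Psi(c_j/p_j)\Big)
\end{equation}
when base $i$ is the suitable one (Theorem~\ref{thm:weights}). Conversely, for every margin profile, the guarantees of any learner are matched up to logarithmic factors by \eqref{eq:frontier} for some weights, simultaneously for all $i$ (Theorem~\ref{thm:complete}). This characterization is our main result.

We also show that $\sqrt T$ regret is unavoidable if idle bases cannot be queried, or if optimal actions can be tied, even when all positive gaps are constant (Theorem~\ref{thm:needed}). Ties are common in RL, so we give a second strategy for optimistic bases that reveal their value functions and learn from shared data (Theorem~\ref{thm:optimistic}). It gives logarithmic regret, linear in $M$, for a linear MDP with $M$ candidate feature maps. All our strategies take candidate bounds as input. Some such knowledge is necessary, as \citet{APP20} show.

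Several ingredients come from earlier work. Comparing rules on their disagreement set is standard in classification~\citep{Tsy04,BBL06}. Margins and disagreement give fast rates for contextual bandits with a fixed class of policies or reward functions~\citep{BAL21,FRSX21,GBG25}. Here the objects compared are learning algorithms, whose policies change and can affect later states. We use regret balancing in its elimination form~\citep{PDGB20}, with bases drawn at random as in \citet{WDZ22} and \citet{PDG22}. Following the most optimistic candidate until its predictions fail is the approach of \citet{MNOR13} and \citet{JKA17}.

\subsection{Problem Definition}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The letter $C$ denotes absolute constants, $\widetilde O$ hides logarithmic factors, and $\delta\in(0,1)$ is a confidence parameter.

The environment is an episodic Markov decision process whose state space is partitioned into $H$ layers. The state and action spaces are arbitrary, except that functions are measurable and maxima over actions are attained. Rewards are nonnegative, and their sum along any trajectory from any state is at most one. The case $H=1$ is the contextual bandit problem. We write $r(s,a)$ for the mean reward and $PV(s,a)$ for the mean of $V$ at the next state. All value functions vanish after step $H$.

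Let $V^\star,Q^\star$ be the optimal value functions, and fix a deterministic policy $\pi^\star$ that is greedy for $Q^\star$. The gap of an action is $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$. By telescoping, every policy $\pi$ satisfies
\begin{equation}\label{eq:pdl}
\E_\pi\Big[\sum_{h'\ge h}\Delta(s_{h'},a_{h'})\,\Big|\,s_h\Big]=V^\star(s_h)-V^\pi(s_h)\;.
\end{equation}

At the start of episode $t$, each base $i\in[M]$ holds a deterministic policy $\pi_{i,t}$. A randomized base draws its policy in advance. An adversary who knows the past chooses the initial state $s_{t,1}$. The learner then draws a base $i_t$, runs $\pi_t=\pi_{i_t,t}$, and gives the trajectory $(s_{t,h},a_{t,h},r_{t,h})_{h\le H}$ to that base only. It may also evaluate $\pi_{j,t}(s_{t,h})$ for other bases $j$, which does not change their internal state. Let $n_{i,t}$ be the number of episodes up to $t$ given to base $i$, and let
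\[
\rho_{i,t}=V^\star(s_{t,1})-V^{\pi_{i,t}}(s_{t,1}),\qquad g_t=\sum_{h=1}^H\Delta(s_{t,h},a_{t,h})\;.
\]
We measure performance by the pseudo-regret
\[
\Reg_T=\sum_{t=1}^T\big(V^\star(s_{t,1})-V^{\pi_t}(s_{t,1})\big)\;.
\]

The \emph{margin} of a state $s$ is $\inf_{a\ne\pi^\star(s)}\Delta(s,a)$. Let $\kappa_t(\epsilon)$ be the probability that $\pi^\star$, started at $s_{t,1}$, visits a state with margin less than $\epsilon$. Put $K_T(\epsilon)=\sum_{t\le T}\kappa_t(\epsilon)$. We always have $K_T(\epsilon)\le T$. We say that the problem has margin $\Delta_0\in(0,1]$ if $K_T(\Delta_0)=0$. Tsybakov's condition with exponent $\alpha\ge0$ is $K_T(\epsilon)=O(T\epsilon^\alpha)$.

Each base comes with a known candidate bound $U_i(\epsilon,n)\ge0$, which is nonincreasing in $\epsilon\in(0,1]$, and nondecreasing and concave in $n\ge0$.

\begin{assumption}\label{ass:valid}
There is an unknown base $i_*$, called valid, such that with probability at least $1-\delta$, for all $t$ and all $\epsilon\in(0,1]$,
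\[
\sum_{u\le t:\ i_u=i_*}(g_u-\epsilon)_+\le U_{i_*}(\epsilon,n_{i_*,t})\;.
\]
\end{assumption}

Nothing is assumed about the other bases. If the assumption holds only up to some horizon, so do our conclusions. The left side is a lenient regret~\citep{MM21}, and two cases are of interest.

First, any ordinary regret bound will do. If the pseudo-regret of the base over its first $n$ episodes is at most $U_0(n)$ for all $n$, we can take $U(\epsilon,n)=\frac43U_0(n)+4\log(1/\delta)$, at the cost of another $\delta$ in probability (Lemma~\ref{lem:moments}).

Second, we say that a base has \emph{complexity} $c$ if $U(\epsilon,n)=c/\epsilon$. This is a finite-horizon analogue of a uniform-PAC guarantee~\citep{DLB17}, and it can be specified without knowing any gap. Since $(g-\epsilon)_+\le g^2/(4\epsilon)$, it follows from a bound on the sum of squared gaps. The usual analyses thus give $c=\widetilde O(k)$ for UCB with $k$ arms and $c=\widetilde O(d^2)$ for OFUL in dimension $d$~\citep{APS11}. For optimistic RL algorithms it follows from Theorem~\ref{thm:optimistic} with $M=1$.

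Our draw of $i_t$ ignores $s_{t,1}$. With IID initial states, each base therefore sees data with the same law as when it runs alone. With adversarial initial states, the valid base needs a guarantee that holds for them.

\section{Regret Balancing on Contested Episodes}

The idea is to keep the regret of every remaining base close to that of the valid base. We estimate differences of regrets directly and never estimate the optimal value. An episode is \emph{contested} by base $j$ if $\pi_{j,t}(s_{t,h})\ne a_{t,h}$ for some $h$. Only contested episodes enter the estimates.

\subsection{Bandit and RL Model Selection}\label{sec:common}

The strategy has fixed weights $w_i>0$ and an active set $\cM_t$, which initially contains all bases. Before episode $t$ it chooses $q_t>0$ with $q_t\sum_{i\in\cM_t}w_i\le1$. For each $i\in\cM_t$, with probability $q_tw_i$ it plays base $i$ and calls the episode a \emph{trial} of $i$. With the remaining probability the episode is \emph{free}, and is given to an active base by a rule specified later.

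For active bases $i\ne j$, let $m_{ij}$ be the number of trials of $i$ so far that were contested by $j$. Let $R_{ij}$ be the total reward of these trials. Define
\[
D_{ij}=\frac{R_{ji}}{w_j}-\frac{R_{ij}}{w_i},\qquad
N_{ij}=\frac{m_{ij}}{w_i}+\frac{m_{ji}}{w_j},\qquad w_{ij}=\min\{w_i,w_j\}\;.
\]
Thus $D_{ij}$ estimates the excess regret of $i$ over $j$. Let $L(\lambda)=\log\big(12M\log_2^2(1/\lambda)/\delta\big)$. After episode $t$, base $i$ is removed if, for some other $j\in\cM_t$ and some $\lambda\in\{\frac12,\frac14,\dots\}$,
\begin{equation}\label{eq:test}
D_{ij}>3\lambda N_{ij}+\frac{2U_i(\lambda,n_{i,t})}{w_i}+\frac{3L(\lambda)}{\lambda w_{ij}}\;.
\end{equation}
If this would remove every base, none is removed. Only $\lambda\ge1/t$ needs to be checked.

For a common bound we take $w_i=1$ and $q_t=1/|\cM_t|$. The strategy then plays a uniformly random active base, and there are no free episodes.

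\begin{theorem}\label{thm:common}
Suppose that Assumption~\ref{ass:valid} holds and $U_i=U$ for all $i$. With probability at least $1-2\delta$, for all $T$ and all $\epsilon\in(0,1]$,
\[
\Reg_T\le C\left(M\,U\Big(\frac{\epsilon}{64},\frac TM\Big)+\frac{M\,L(\epsilon/64)}{\epsilon}+\epsilon K_T(\epsilon)\right).
\]
\end{theorem}

The bound has no explicit dependence on $H$ or on the number of states or actions. The proof uses two lemmas. The first concerns a single episode.

\begin{lemma}\label{lem:couple}
Fix an initial state and deterministic policies $\pi,\pi'$, with regrets $\rho,\rho'$ from that state. Let $\kappa(\epsilon)$ be defined as above for that state. Let $\sigma$ be the first step with $\pi(s_\sigma)\ne\pi'(s_\sigma)$, and let $B$ be the event that such a step exists. Let $Y$ be the total reward, and let $Z=\one_B\sum_{h\ge\sigma}\Delta(s_h,a_h)$. Then:
\begin{enumerate}
\item[(a)] $\Prob_\pi(B)=\Prob_{\pi'}(B)$ and $\E_{\pi'}[Y\one_B]-\E_\pi[Y\one_B]=\rho-\rho'$.
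\item[(b)] $\rho-\rho'\le\E_\pi Z$ and $\E_\pi Z^2\le2\E_\pi Z$.
\item[(c)] $\Prob_\pi(B)\le\kappa(\epsilon)+(\rho+\rho')/\epsilon$ for every $\epsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stop the trajectory on arrival at $s_\sigma$, or at the end of the episode if $B$ does not occur. The stopped trajectory has the same law under both policies. Hence $\Prob(B)$ and $\E[Y\one_{B^c}]$ are the same under both, which gives (a).

The gaps collected before stopping also have the same law. By \eqref{eq:pdl}, $\rho-\rho'=\E_\pi Z-\E_{\pi'}Z\le\E_\pi Z$. The second claim in (b) is Lemma~\ref{lem:moments} with $m=2$, applied on each event $\{\sigma=h\}$.

For (c), the event that $\pi,\pi',\pi^\star$ agree along the whole trajectory has the same probability under all three policies. So $\Prob_\pi(B)$ is at most the probability, under $\pi^\star$, that $\pi$ or $\pi'$ differs from $\pi^\star$ at a visited state. Let $F$ be the event that $\pi$ differs from $\pi^\star$ and first does so at a state with margin at least $\epsilon$. Define $F'$ likewise for $\pi'$. Then $\Prob_\pi(B)\le\kappa(\epsilon)+\Prob_{\pi^\star}(F)+\Prob_{\pi^\star}(F')$. The stopping argument and \eqref{eq:pdl} give $\Prob_{\pi^\star}(F)=\Prob_\pi(F)\le\rho/\epsilon$, and similarly for $F'$.
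\end{proof}

The second lemma is the balancing property. It holds for all weights and all rules for free episodes.

\begin{lemma}\label{lem:balance}
Under Assumption~\ref{ass:valid}, with probability at least $1-3\delta/2$, base $i_*$ is never removed, and for all $t$, $j\in\cM_t$ and $\epsilon\in(0,1]$,
\[
\sum_{u\le t}q_u\rho_{j,u}\le2\epsilon\sum_{u\le t}q_u\kappa_u(\epsilon)
+C\sum_{i\in\{j,i_*\}}\frac{U_i(\epsilon/64,n_{i,t})+L(\epsilon/64)/\epsilon}{w_i}\;.
\]
\end{lemma}

\begin{proof}
Relabel so that $i_*=1$. Conditional means are taken just before the draw of the base, so the initial state and all policies are fixed. For given $t$, $\epsilon$ and dyadic $\lambda$, write
\[
G_i=\sum_{u\le t}q_u\rho_{i,u},\quad \bar K=\sum_{u\le t}q_u\kappa_u(\epsilon),\quad
v_i=\frac{U_i(\lambda,n_{i,t})}{w_i},\quad L=L(\lambda)\;.
\]

\emph{Step 1: concentration.} Fix $j\ne1$, and put $w=w_{1j}$ and $N=N_{1j}$. We stop the sums for this pair when either base is removed. Let $d_u$ be the probability of $B$ for the policies $\pi_{1,u},\pi_{j,u}$. By Lemma~\ref{lem:couple}(a), the increments of $D_{j1}$ and $N$ have conditional means $q_u(\rho_{j,u}-\rho_{1,u})$ and $2q_ud_u$. The increments of $wD_{j1}$ lie in $[-1,1]$. Their squares are at most the increments of $wN$, which lie in $[0,1]$. Parts (i) and (ii) of Lemma~\ref{lem:mart}, together with Lemma~\ref{lem:couple}(c), give
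\begin{align}
|D_{j1}-(G_j-G_1)|&\le\lambda N+L/(\lambda w)\;,\label{eq:e1}\\
N&\le4\bar K+4(G_j+G_1)/\epsilon+L/w\;.\label{eq:e2}
\end{align}

Let $Z_u$ be the variable $Z$ of Lemma~\ref{lem:couple} if episode $u$ is a trial of base $1$, and zero otherwise. By Lemma~\ref{lem:couple}(b), the conditional means of the $Z_u$ sum to at least $w_1(G_1-G_j)$. Also $Z_u\le g_u$, and at most $m_{1j}$ of the $Z_u$ are nonzero. Assumption~\ref{ass:valid} therefore gives $\sum_uZ_u\le\lambda m_{1j}+U_1(\lambda,n_{1,t})$. By Lemma~\ref{lem:mart}(iii),
\begin{equation}\label{eq:e3}
G_1-G_j\le2\lambda N+2v_1+4L/w_1\;.
\end{equation}
Now replace base $j$ by $\pi^\star$, and let $w_1N_0$ be the number of trials of base $1$ contested by $\pi^\star$. The same two arguments give
\begin{equation}\label{eq:e4}
G_1\le2\lambda N_0+2v_1+4L/w_1,\qquad N_0\le2\bar K+2G_1/\epsilon+L/w_1\;.
\end{equation}

We use part (i) for both signs and every $\lambda=2^{-k}$, with total failure probability at most $2M\sum_k\delta/(12Mk^2)\le\delta/3$. We use parts (ii) and (iii) $2M$ times in all, at level $L(1/2)\le L$, with total failure probability at most $\delta/6$. These events do not depend on $\epsilon$. Including Assumption~\ref{ass:valid}, inequalities \eqref{eq:e1}--\eqref{eq:e4} hold for all $j,t,\lambda,\epsilon$ with probability at least $1-3\delta/2$.

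\emph{Step 2: the valid base stays.} Since $D_{1j}=-D_{j1}$ and $4\le2/\lambda$, inequalities \eqref{eq:e1} and \eqref{eq:e3} give $D_{1j}\le3\lambda N+2v_1+3L/(\lambda w)$. So \eqref{eq:test} never holds for $i=1$.

\emph{Step 3: the regrets are balanced.} Choose the dyadic $\lambda\in(\epsilon/64,\epsilon/32]$. By \eqref{eq:e4},
\[
G_1\le\frac{\epsilon\bar K}{8}+\frac{G_1}{8}+2v_1+\frac{65L}{16w_1},
\qquad\text{so}\qquad G_1\le\frac{\epsilon\bar K}7+3v_1+\frac{5L}{w_1}\;.
\]
If $j\ne1$ is still active after episode $t$, then
\begin{align*}
G_j-G_1&\le4\lambda N+2v_j+4L/(\lambda w)&&\text{by \eqref{eq:test} and \eqref{eq:e1}}\\
&\le\tfrac12\epsilon\bar K+\tfrac12(G_j+G_1)+2v_j+5L/(\lambda w)&&\text{by \eqref{eq:e2}.}
\end{align*}
Rearranging and inserting the bound on $G_1$,
\[
G_j\le3G_1+\epsilon\bar K+4v_j+\frac{10L}{\lambda w}
\le2\epsilon\bar K+9v_1+4v_j+\frac{11L}{\lambda w}\;.
\]
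For $j\in\cM_t$, apply these bounds at time $t-1$ and add $q_t\rho_{j,t}\le1/w_j$. The monotonicity of $U_i$ and $L$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Let $L=L(\epsilon/64)$. Let $\tau_j\le T$ be the last episode in which $j$ is active, and let $\bar n_j=\sum_{u\le\tau_j}q_u$. Because $q_u=1/|\cM_u|$,
\[
\sum_j\bar n_j=T,\qquad\sum_j\sum_{u\le\tau_j}q_u\kappa_u(\epsilon)=K_T(\epsilon)\;.
\]
Apply Lemma~\ref{lem:mart}(ii) at level $L(1/2)$ to the regret and to the $M$ play counts. This adds at most $\delta/6$ to the failure probability. It gives $\Reg_T\le2\sum_j\sum_{u\le\tau_j}q_u\rho_{j,u}+L$, and $n_{i,\tau_j}\le2\bar n_j+L$ for $i\in\{j,i_*\}$. By Lemma~\ref{lem:balance},
\[
\Reg_T\le C\Big(\sum_jU(\epsilon/64,2\bar n_j+L)+ML/\epsilon+\epsilon K_T(\epsilon)\Big)\;.
\]
If $T\ge ML$, concavity bounds the sum by $MU(\epsilon/64,3T/M)\le3MU(\epsilon/64,T/M)$. Otherwise $\Reg_T\le T<ML$.
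\end{proof}

\subsection{Bases of Different Complexity}

Now let base $i$ have candidate complexity $c_i\ge1$. Define
\[
\Psi(c)=\min\Big\{T,\ \inf_{0<\epsilon\le1}\big(c/\epsilon+\epsilon K_T(\epsilon)\big)\Big\},\qquad\Psi(\infty)=T\;.
\]
By Theorem~\ref{thm:common} with $M=1$, a valid base of complexity $c$ has regret $\widetilde O(\Psi(c))$ when run alone. The function $\Psi$ is nondecreasing, and $\Psi(ac)\le a\Psi(c)$ for $a\ge1$.

A \emph{weight vector} is a vector $p\in[0,1]^M$ with $\sum_ip_i\le1$. Discard the bases with $p_i=0$, and run the strategy with $w_i=p_i$ and $q_t=1$. Call $\lceil\log_2(c_i/p_i)\rceil$ the \emph{level} of base $i$. A free episode goes to a uniformly random base among the active bases of lowest level.

\begin{theorem}\label{thm:weights}
Suppose that Assumption~\ref{ass:valid} holds with $U_i(\epsilon,n)=c_i/\epsilon$, and let $p$ be a weight vector. With probability at least $1-2\delta$, for all $T$,
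\[
\Reg_T\le C\,L\Big(\frac1{64T}\Big)\left(\log(2M)\log(2T)\,\Psi\Big(\frac{c_{i_*}}{p_{i_*}}\Big)+\sum_{j=1}^Mp_j\Psi\Big(\frac{c_j}{p_j}\Big)\right).
\]
\end{theorem}

\begin{proof}
Put $z_j=c_j/p_j$ and $L=L(1/(64T))$. We may assume $z_{i_*}\le T$, since otherwise $\Psi(z_{i_*})=T$. Let $\tau_j\le T$ be the last episode in which $j$ is active, and let $G_j=\sum_{u\le\tau_j}\rho_{j,u}\le T$. For $\epsilon\ge1/T$, Lemma~\ref{lem:balance} gives
\[
G_j\le CL\big((z_j+z_{i_*})/\epsilon+\epsilon K_T(\epsilon)\big)\;.
\]
For smaller $\epsilon$ this holds because $G_j\le T$. Hence $G_j\le CL(\Psi(z_j)+\Psi(z_{i_*}))$.

Let $f_j$ be the largest probability, over all episodes, with which a free episode would be assigned to $j$. By Lemma~\ref{lem:mart}(ii),
\[
\Reg_T\le2\sum_j(p_j+f_j)G_j+L\;.
\]
The terms $p_jG_j$ are within the claimed bound. Since $i_*$ is always active, $f_j>0$ only if the level of $j$ is at most that of $i_*$. In that case $z_j\le2z_{i_*}$, so $G_j\le CL\Psi(z_{i_*})$. There are at most $2+\log_2T$ such levels. Order the bases of one level by decreasing $\tau_j$. While the $m$th is active so are the first $m-1$, and so it has $f_j\le1/m$. Thus $\sum_jf_j\le(2+\log_2T)(1+\log M)$.
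\end{proof}

\subsection{Optimistic Bases and Ties}

A state with two optimal actions has margin zero, and two bases can disagree there at no cost. To handle this we use more information. In this subsection, each base $i$ announces a function $Q_{i,t}$ with values in $[0,1]$ before episode $t$, and every base receives every trajectory. Let $V_{i,t}(s)=\max_aQ_{i,t}(s,a)$. The horizon $T$ and a constant $c$ are given.

\begin{assumption}\label{ass:opt}
For some unknown $i_*$, with probability at least $1-\delta$, the functions $b_t=Q_{i_*,t}-r-PV_{i_*,t}$ are nonnegative for all $t\le T$, and
\[
\sum_{(t,h)\in F}b_t(s_{t,h},a_{t,h})\le\sqrt{c|F|}\qquad\text{for all }F\subseteq[T]\times[H]\;.
\]
\end{assumption}

The first condition is the strong optimism of \citet{SJ19}. The second is the usual bound on a sum of exploration bonuses.

The strategy again keeps an active set, with $\cM_1=[M]$. At step $(t,h)$ it finds a pair $(i,a)$ that maximizes $Q_{i,t}(s_{t,h},a)$ over $i\in\cM_t$ and all actions. It plays $a$, and we say that $i$ \emph{leads} the step. It records the leader's error
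\[
e_{t,h}=Q_{i,t}(s_{t,h},a_{t,h})-r_{t,h}-V_{i,t}(s_{t,h+1})\;.
\]
A base objects when, by its own estimates, enough value has been lost in the episode. For $x\in\mathcal X=\{2^k/\sqrt T:k\ge0\}$, base $j$ \emph{contests} step $(t,h)$ at scale $x$ if
\[
\sum_{h'\le h}\big(V_{j,t}(s_{t,h'})-Q_{j,t}(s_{t,h'},a_{t,h'})\big)>x\;.
\]
Let $F_{ij}(x)$ be the set of steps so far that were led by $i$ and contested by $j$ at scale $x$. Put $L'=\log(6MT^2H^2/\delta)$ and $\beta=\sqrt c+\sqrt{2L'}$. After each episode, base $i$ is removed if, for some $j\in[M]$ and $x\in\mathcal X$,
\begin{equation}\label{eq:test2}
\sum_{(t,h)\in F_{ij}(x)}e_{t,h}>\beta\sqrt{|F_{ij}(x)|}\;.
\end{equation}
As before, if this would remove every base, none is removed. Let $\Delta_{\min}$ be the infimum of the positive gaps.

\begin{theorem}\label{thm:optimistic}
Suppose that Assumption~\ref{ass:opt} holds, and let $c'=CMH(c+H+L')$ for a large enough $C$. With probability at least $1-3\delta$,
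\[
\sum_{t\in J}g_t\le\sqrt{c'|J|}\qquad\text{for all }J\subseteq[T]\;,
\]
and
\[
\Reg_T\le2\min\big\{\sqrt{c'T},\ c'/\Delta_{\min}\big\}+4\log(1/\delta)\;.
\]
\end{theorem}

The proof is in Appendix~\ref{app:optimistic}. Taking $J=\{t:g_t>\epsilon\}$ shows that at most $c'/\epsilon^2$ episodes lose more than $\epsilon$, for all $\epsilon$ at once. It also shows that the combined algorithm has complexity $c'/4$.

\subsection{Applications}

\subsubsection*{Choosing Among Algorithms with Logarithmic Regret}

Suppose, as \citet{APP20} do, that we are given a regret bound for the best base, but let it be a bound on pseudo-regret. The bases may use unrelated models and need not be optimistic. Theorem~\ref{thm:common} and Lemma~\ref{lem:moments} give the following.

\begin{corollary}
Suppose that, with probability at least $1-\delta$, base $i_*$ has pseudo-regret at most $U_0(n)$ over its first $n$ episodes for all $n$. Here $U_0\ge0$ is known, nondecreasing and concave. With probability at least $1-3\delta$, for all $T$, the regret is $O(MU_0(T/M))+\widetilde O(\sqrt{MT})$. If the problem has margin $\Delta_0$, then also
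\[
\Reg_T\le CM\big(U_0(T/M)+L(\Delta_0/64)/\Delta_0\big)\;.
\]
\end{corollary}

Under a margin, logarithmic regret therefore stays logarithmic, and bounded regret stays bounded.

\subsubsection*{Adapting to the Complexity}

Choosing $p_j$ proportional to $c_j$ in Theorem~\ref{thm:weights} gives regret $\widetilde O(\Psi(\sum_jc_j))$. So complexities add, whatever the margins are. To avoid paying for large wrong models, choose $p_j=c_j^{-1-\alpha}/M$. Under Tsybakov's condition we have $\Psi(c)=O(c^{\frac{1+\alpha}{2+\alpha}}T^{\frac1{2+\alpha}})$, and the regret is
\[
\widetilde O\Big(M^{\frac{1+\alpha}{2+\alpha}}\,c_{i_*}^{1+\alpha}\,T^{\frac1{2+\alpha}}\Big)\;.
\]
For example, take $\alpha=0$ and OFUL bases with feature maps of dimensions $d_j$, not necessarily nested. The regret is $\widetilde O(d_{i_*}^2\sqrt{MT})$ for adversarial contexts. If the problem has margin $\Delta_0$, the same run has regret $\widetilde O\big((Md_{i_*}^4+\sum_jd_j^2)/\Delta_0\big)$.

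\subsubsection*{Representation Learning in Linear MDPs}

Here we use the normalization of \citet{JYWJ20}, with a reward in $[0,1]$ at each step.

\begin{corollary}\label{cor:linear}
Suppose that the MDP is linear, in the sense of \citet{JYWJ20}, in one of $M$ given feature maps of dimension $d$. The other maps are arbitrary. With LSVI-UCB bases, the strategy of Theorem~\ref{thm:optimistic} satisfies, with probability at least $1-3\delta$,
\[
\Reg_T=\widetilde O\Big(\min\Big\{\sqrt{Md^3H^4T},\ \frac{Md^3H^4}{\Delta_{\min}}\Big\}\Big)\;.
\]
\end{corollary}

The proof is in Appendix~\ref{app:optimistic}. The corresponding bound of \citet{APP20} grows as $M\sqrt T$. In this example one could also concatenate the maps and apply the logarithmic bound of \citet{HZG21}, which gives $\widetilde O(M^3d^3H^5/\Delta_{\min})$. Theorem~\ref{thm:optimistic} is linear in $M$, and it also applies to bases whose models cannot be concatenated.

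\section{Lower Bounds}

\subsection{Regret Balancing Attains Every Achievable Guarantee}

\citet{APP20} exhibit classes of bases on which a successful strategy must equalize regrets. We prove a quantitative counterpart: up to logarithmic factors, no strategy offers a guarantee that Theorem~\ref{thm:weights} does not.

A \emph{margin profile} is a nondecreasing function $\psi:(0,1]\to[0,1]$ with $\psi(1/8)=1$. The last condition means that margins above $1/8$ are not promised. A problem has profile $\psi$ if $\E K_T(\epsilon)\le T\psi(\epsilon)$ for all $\epsilon$. Define $\Psi_\psi$ as $\Psi$ with $T\psi$ in place of $K_T$. Then $\E\Psi(c)\le\Psi_\psi(c)$ in every such problem.

\begin{theorem}\label{thm:complete}
Fix $T\ge2$, a margin profile $\psi$ and positive integers $k_1,\dots,k_M$. There are families $\mathcal E_1,\dots,\mathcal E_M$ of contextual bandit problems with IID contexts and profile $\psi$, and bases such that base $i$ is valid on $\mathcal E_i$ with complexity $c_i=\widetilde O(k_i)$, for which the following holds. Take any learner, even one that knows the families and plays actions directly. Let $B_i$ be its largest expected regret on $\mathcal E_i$. Then there is a weight vector $p$ such that
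\[
\Psi_\psi(k_i/p_i)+\sum_{j=1}^Mp_j\Psi_\psi(k_j/p_j)\le88\lceil\log_2T\rceil\,B_i\qquad\text{for all }i\in[M]\;.
\]
\end{theorem}

\begin{proof}[Sketch]
Appendix~\ref{app:complete} has the full proof. The families share one problem. To have regret $B_j$ on $\mathcal E_j$, the learner must rule out $k_j$ alternatives to that problem, at a scale determined by $B_j$ and $\psi$. The costs add up in the shared problem, and $p_j$ is the $j$th cost divided by $B_j$.
\end{proof}

Run the strategy of Theorem~\ref{thm:weights} with these weights and $\delta=1/T$. For every $i$, its expected regret is $\widetilde O(B_i)$ in every problem with profile $\psi$ in which base $i$ is valid. So \eqref{eq:frontier} describes all achievable guarantees, up to logarithmic factors. This is a statement about the worst case over bases of given complexities, and particular model classes can be easier.

If all $k_i$ equal $k$, then some $p_i\le1/M$, and $\max_iB_i\ge\Psi_\psi(Mk)/(88\lceil\log_2T\rceil)$. Thus Theorem~\ref{thm:common} with $U=c/\epsilon$ is optimal in $M$, $c$ and $T$, up to logarithmic factors, for all profiles simultaneously.

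\subsection{Queries and Margins Are Needed}

\begin{theorem}\label{thm:needed}
Let $M=2$ and $H=1$, with two actions. Let both bases be fixed policies, one of which has zero regret. In each of the following settings, for every $T$, every strategy has expected regret at least $\sqrt T/16$ on some instance.
\begin{enumerate}
\item[(a)] Every state has margin $1/2$, but the learner sees only the action of the base it plays.
\item[(b)] The learner knows both policies and every positive gap equals $1/2$, but optimal actions may be tied.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
The wrong base errs on a random fraction of order $1/\sqrt T$ of the contexts. In both settings the observed actions do not reveal which contexts these are. The details are in Appendix~\ref{app:needed}.
\end{proof}

\section*{Broader Impact}

The results are theoretical, and we expect no direct effect on society.

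\newpage
\appendix

\section{Auxiliary results}

The first lemma collects standard martingale inequalities.

\begin{lemma}\label{lem:mart}
Let $(X_u)$ be an adapted sequence, let $\E_u$ denote expectation given the past, and let $L>0$. Each of (i)--(iii) holds for all $t$ simultaneously with probability at least $1-e^{-L}$. Sums are over $u\le t$.
\begin{enumerate}
\item[(i)] If $|X_u|\le1$ and $\lambda\in(0,\frac12]$, then $\sum(X_u-\E_uX_u)\le\lambda\sum X_u^2+L/\lambda$.
\item[(ii)] If $X_u\in[0,1]$, then $\sum X_u\le2\sum\E_uX_u+L$.
\item[(iii)] If $X_u\ge0$ and $\E_uX_u^2\le2\E_uX_u<\infty$, then $\sum\E_uX_u\le2\sum X_u+4L$.
\item[(iv)] Suppose that $\E_uX_u=0$ and that, given the past, $X_u$ lies in an interval of length $2$. Let $F\subseteq[n]$ be predictable. With probability at least $1-ne^{-L}$, for all $t\le n$, $\sum_{u\in F\cap[t]}X_u\le\sqrt{2L|F\cap[t]|}$.
\end{enumerate}
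\end{lemma}

\begin{proof}
Each part is Ville's inequality for a nonnegative supermartingale. For (i), $e^{y-y^2}\le1+y$ for $|y|\le\frac12$, so $\E_ue^{\lambda X_u-\lambda^2X_u^2}\le e^{\lambda\E_uX_u}$. For (ii), $\E_ue^{X_u}\le1+(e-1)\E_uX_u\le e^{2\E_uX_u}$. For (iii), $\E_ue^{-X_u/2}\le1-\E_uX_u/2+\E_uX_u^2/8\le e^{-\E_uX_u/4}$. For (iv), Hoeffding's lemma gives $\E_ue^{\eta X_u}\le e^{\eta^2/2}$. Take $\eta=\sqrt{2L/k}$ and a union bound over the possible sizes $k\in[n]$ of $F\cap[t]$.
\end{proof}

The next lemma is a discrete form of Khasminskii's moment bound.

\begin{lemma}\label{lem:moments}
Run a policy for one episode. Let $Z_h=\sum_{h'\ge h}\Delta(s_{h'},a_{h'})$, and let $\E^h$ condition on the trajectory up to and including $a_h$. Then $\E^hZ_h^m\le m!\,\E^hZ_h$ for all integers $m\ge1$. Consequently, for each base $i$, with probability at least $1-\delta$, for all $t$,
\[
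\sum_{u\le t:\,i_u=i}g_u\le\frac43\sum_{u\le t:\,i_u=i}\rho_{i,u}+4\log(1/\delta)\;.
\]
\end{lemma}

\begin{proof}
We have $\E^hZ_h=V^\star(s_h)-Q^\pi(s_h,a_h)\le1$. By convexity, $Z_k^m-Z_{k+1}^m\le m\Delta(s_k,a_k)Z_k^{m-1}$. By induction on $m$, $\E^kZ_k^{m-1}\le(m-1)!$. Summing over $k\ge h$ and taking expectations proves the first claim. It implies $\E e^{Z_1/4}\le1+\E Z_1/3\le e^{\E Z_1/3}$, and Ville's inequality gives the second.
\end{proof}

The last lemma is an iteration over level sets, in the style of De Giorgi and Stampacchia.

\begin{lemma}\label{lem:iterate}
Let $z_1,\dots,z_T\ge0$, $\theta\ge1$ and $n(x)=|\{t:z_t>x\}|$. Suppose that $\sum_t(z_t-x)_+\le\theta\sqrt{n(x)}$ for all $x\in\mathcal X$. Then $\sum_{t\in J}z_t\le5\theta\sqrt{|J|}$ for all $J\subseteq[T]$.
\end{lemma}

\begin{proof}
We show by induction that $n(x)\le16\theta^2/x^2$ on $\mathcal X$. This holds at $x=1/\sqrt T$ because $n(x)\le T$. If it holds at $x$, then
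\[
x\,n(2x)\le\sum_t(z_t-x)_+\le4\theta^2/x\;,
\]
so it holds at $2x$. For nonempty $J$, choose $x\in\mathcal X$ with $x=u\theta/\sqrt{|J|}$ and $u\in[1,2]$. Then $\sum_{t\in J}z_t\le|J|x+4\theta^2/x=(u+4/u)\theta\sqrt{|J|}\le5\theta\sqrt{|J|}$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:optimistic} and Corollary~\ref{cor:linear}}\label{app:optimistic}

\begin{proof}[Proof of Theorem~\ref{thm:optimistic}]
Relabel so that $i_*=1$, and drop the index $t$ within an episode. Let $\Delta_h$ and $b_h$ be the values of $\Delta$ and $b_t$ at $(s_h,a_h)$. Put $W=V_1-V^\star$ and
\begin{align*}
\gamma_h&=V_1(s_h)-Q_1(s_h,a_h)\;,\\
e'_h&=Q_1(s_h,a_h)-r_h-V_1(s_{h+1})\;,\\
\xi_h&=W(s_{h+1})-PW(s_h,a_h)\;.
\end{align*}
Given the history up to $a_h$, the mean of $e'_h$ is $b_h$ and the mean of $\xi_h$ is zero. Each lies in an interval of length $2$.

Let $F(x)=\bigcup_iF_{i1}(x)$ be the set of steps contested by base $1$ at scale $x$. Let $F'(x)$ be the set of steps with $\sum_{h'\le h}\Delta_{h'}>x$. Membership in these sets, and in $F_{1j}(x)$, is determined before $r_h$ and $s_{h+1}$ are drawn. They are empty for $x\ge H$, which leaves at most $2TH$ scales. Apply Lemma~\ref{lem:mart}(iv) with $n=TH$ and level $L'$ to $e'-b$ on each $F_{1j}(x)$, to $b-e'$ on $F(x)$, and to $-\xi$ on $F'(x)$. There are at most $6MTH$ applications, so all hold with probability at least $1-\delta$. We work on this event and on the event of Assumption~\ref{ass:opt}.

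\emph{Step 1: base $1$ stays.} On steps led by base $1$ we have $e=e'$. At all times,
\[
\sum_{F_{1j}(x)}e\le\sum_{F_{1j}(x)}b+\sqrt{2L'|F_{1j}(x)|}\le\beta\sqrt{|F_{1j}(x)|}\;.
\]
So \eqref{eq:test2} never holds for $i=1$.

\emph{Step 2: the losses estimated by base $1$ are small.} From now on, all sets are taken at the end of episode $T$. Each base $i$ passed the test before its last active episode. That episode adds at most $\min\{H,|F_{i1}(x)|\}\le\sqrt{H|F_{i1}(x)|}$ errors to the sum, each at most one. Summing over $i$ and using the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:upper}
\sum_{F(x)}e\le(\beta+\sqrt H)\sqrt{M|F(x)|}\;.
\end{equation}

Let $\Gamma_t=\sum_h\gamma_{t,h}$ and $n(x)=|\{t:\Gamma_t>x\}|$. Since $\gamma_h\ge0$, an episode meets $F(x)$ exactly when $\Gamma_t>x$, and then it does so in a final segment $\sigma,\dots,H$. In particular $|F(x)|\le Hn(x)$. Let $\bar V=\max_{i\in\cM_t}V_i$. By the choice of the leader, $e_h\ge\bar V(s_h)-r_h-\bar V(s_{h+1})$. Since base $1$ is active,
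\[
\sum_{h\ge\sigma}e_h\ge\bar V(s_\sigma)-\sum_{h\ge\sigma}r_h
\ge V_1(s_\sigma)-\sum_{h\ge\sigma}r_h=\sum_{h\ge\sigma}(\gamma_h+e'_h)\;.
\]
The definition of $\sigma$ gives $\sum_{h\ge\sigma}\gamma_h\ge\Gamma_t-x$. Since $b\ge0$, we also have $\sum_{F(x)}e'\ge-\sqrt{2L'|F(x)|}$. Summing over episodes and using \eqref{eq:upper},
\[
\sum_t(\Gamma_t-x)_+\le\theta\sqrt{n(x)},\qquad\theta=(2\beta+\sqrt H)\sqrt{MH}\;.
\]
By Lemma~\ref{lem:iterate}, $\sum_{t\in J}\Gamma_t\le5\theta\sqrt{|J|}$ for all $J\subseteq[T]$.

\emph{Step 3: the true losses are small.} Backward induction from $b_t\ge0$ gives $W\ge0$. By the definitions,
\[
\gamma_h+b_h-\Delta_h=W(s_h)-PW(s_h,a_h)=W(s_h)-W(s_{h+1})+\xi_h\;.
\]
Hence $\sum\Delta_h\le\sum(\gamma_h+b_h-\xi_h)$ over any final segment of an episode. Let $J_x=\{t:g_t>x\}$. The set $F'(x)$ consists of one final segment from each episode in $J_x$, and the gaps on that segment sum to at least $g_t-x$. Therefore
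\[
\sum_t(g_t-x)_+\le\sum_{t\in J_x}\Gamma_t+\beta\sqrt{H|J_x|}\le6\theta\sqrt{|J_x|}\;.
\]
A second use of Lemma~\ref{lem:iterate} gives $\sum_{t\in J}g_t\le30\theta\sqrt{|J|}$ for all $J$. This is the first claim.

\emph{Step 4: the regret.} Let $G=\sum_tg_t$ and $J=\{t:g_t>0\}$. Then $G\le\sqrt{c'|J|}$ and $|J|\le\min\{T,G/\Delta_{\min}\}$. So $G\le\min\{\sqrt{c'T},c'/\Delta_{\min}\}$. By \eqref{eq:pdl}, Lemma~\ref{lem:moments} and Lemma~\ref{lem:mart}(iii), $\Reg_T\le2G+4\log(1/\delta)$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Let $\phi$ be the correct map, with $\|\phi\|\le1$. Put $\phi_{t,h}=\phi(s_{t,h},a_{t,h})$ and $\Lambda_{t,h}=I+\sum_{u<t}\phi_{u,h}\phi_{u,h}^\top$. Going backward in $h$, LSVI-UCB computes
\[
\widehat\theta_{t,h}=\Lambda_{t,h}^{-1}\sum_{u<t}\phi_{u,h}\big(r_{u,h}+V_t(s_{u,h+1})\big)\;.
\]
On layer $h$ it sets $Q_t=\phi^\top\widehat\theta_{t,h}+\beta_0\|\phi\|_{\Lambda_{t,h}^{-1}}$, which we truncate to $[0,H-h+1]$.

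We use Lemmas B.3 and B.4 of \citet{JYWJ20}. For a suitable $\beta_0=O(dH\sqrt{\log(2dTH/\delta)})$, with probability at least $1-\delta$, for all $t\le T$, all $h$ and all $(s,a)$ in layer $h$,
\[
\big|\phi(s,a)^\top\widehat\theta_{t,h}-r(s,a)-PV_t(s,a)\big|\le\beta_0\|\phi(s,a)\|_{\Lambda_{t,h}^{-1}}\;.
\]
The proof there combines a self-normalized bound for arbitrary adapted data (their Lemma D.4) with a covering of the value functions (their Lemma D.6). It does not use how actions are chosen, and truncation does not increase covering numbers. So it applies to our data and truncation.

Since $r+PV_t\in[0,H-h+1]$ on layer $h$, we get $0\le b_t\le2\beta_0\|\phi\|_{\Lambda_{t,h}^{-1}}$. The elliptical potential lemma \citep[Lemma 11]{APS11} states that $\sum_{t\le T}\|\phi_{t,h}\|^2_{\Lambda_{t,h}^{-1}}\le2d\log(1+T/d)$ for each $h$. Divide rewards and values by $H$. By the Cauchy--Schwarz inequality, Assumption~\ref{ass:opt} holds with
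\[
c=8\beta_0^2d\log(1+T/d)/H=\widetilde O(d^3H)\;.
\]
Hence $c'=\widetilde O(Md^3H^2)$. Undoing the scaling of the regret and of the gaps gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

\begin{proof}
\emph{The problems.} Let $\ell=\lceil\log_2T\rceil$. The contexts are the $\ell$ numbers in $X=\{2^{-3},\dots,2^{-\ell-2}\}$. A context $x<1/8$ has probability $\mu(x)=\psi(x)/\ell$, and $x=1/8$ has the remaining probability. Thus $\mu(x)\ge\psi(x)/\ell$ for all $x\in X$.

The actions are a special action $0$ and disjoint blocks $A_1,\dots,A_M$ with $|A_j|=k_j$. Rewards are Bernoulli. In problem $\nu_0$ and context $x$, action $0$ has mean $\frac12+x$ and all other actions have mean $\frac12$. Problem $\nu_{a,y}$ is the same, except that action $a$ has mean $\frac12+2y$ in context $y$. Let
\[
\mathcal E_j=\{\nu_0\}\cup\{\nu_{a,y}:a\in A_j,\ y\in X\}\;.
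\]
In all these problems, context $x$ has margin $x$. The contexts below $\epsilon$ have total probability at most $\psi(\epsilon)$, so every problem has profile $\psi$.

\emph{The bases.} Base $j$ runs a separate copy of UCB on $\{0\}\cup A_j$ in each context. The bonus after $n$ plays is $\sqrt{\Lambda/(2n)}$, where $\Lambda=\log(2(k_j+1)\ell T/\delta)$. On $\mathcal E_j$ these actions include an optimal one. By Hoeffding's inequality, all confidence intervals up to time $T$ hold with probability at least $1-\delta$. An action with gap $\Delta>0$ in a context is then played there at most $1+2\Lambda/\Delta^2\le3\Lambda/\Delta^2$ times. The sum of squared gaps is at most $3k_j\ell\Lambda$, so the base is valid with $c_j=k_j\ell\Lambda$.

\emph{The cost of a guarantee.} Let $B_0\le\min_jB_j$ be the expected regret of the learner in $\nu_0$. Each $B_j$ with $j\ge1$ is positive, because no first action is optimal throughout $\mathcal E_j$. Let $\mathcal J$ be the set of $j$ for which some $y\in X$ satisfies $yT\psi(y)\ge4\ell B_j$. Let $y_j$ be the smallest such $y$.

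Fix $j\in\mathcal J$ and $a\in A_j$, and put $y=y_j$. Then $yT\mu(y)\ge4B_j$. Define
\[
f(\nu)=\frac1T\sum_{t\le T}\Prob_\nu(a_t=0\mid s_t=y)\;.
\]
The expected regret is at least $yT\mu(y)(1-f(\nu_0))$ in $\nu_0$ and at least $yT\mu(y)f(\nu_{a,y})$ in $\nu_{a,y}$. Hence $f(\nu_0)\ge\frac34$ and $f(\nu_{a,y})\le\frac14$. Contexts are IID, so $f(\nu)$ is the expectation of a fixed $[0,1]$-valued function of the history. The two laws of the history thus have total variation distance at least $\frac12$. By Pinsker's inequality, their KL divergence is at least $\frac12$.

Let $n_{a,y}$ be the number of plays of $a$ in context $y$. By the chain rule and $y\le1/8$, the divergence equals
\[
-\tfrac12\log(1-16y^2)\,\E_{\nu_0}n_{a,y}\le10y^2\,\E_{\nu_0}n_{a,y}\;.
\]
So $\E_{\nu_0}n_{a,y}\ge1/(20y^2)$. Each such play costs $y$ in $\nu_0$, and the blocks are disjoint. Therefore
\begin{equation}\label{eq:cost}
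B_0\ge\sum_{j\in\mathcal J}\frac{k_j}{20y_j}\;.
\end{equation}

\emph{The weights.} Put $p_j=k_j/(20y_jB_j)$ for $j\in\mathcal J$, and $p_j=0$ otherwise. By \eqref{eq:cost}, $\sum_jp_jB_j\le B_0\le\min_jB_j$. So $p$ is a weight vector.

We claim that $\Psi_\psi(k_j/p_j)\le44\ell B_j$ for every $j$. If $j\notin\mathcal J$, then taking $y=1/8$ shows that $T<32\ell B_j$, which suffices. If $j\in\mathcal J$, take $\epsilon=y_j/2$, so that $k_j/(p_j\epsilon)=40B_j$. It remains to check that $\epsilon T\psi(\epsilon)\le4\ell B_j$. When $\epsilon\in X$, this follows from the minimality of $y_j$. Otherwise $\epsilon T\le1/8$, while $B_j\ge B_0\ge2/5$ by \eqref{eq:cost}. This proves the claim. Finally,
\[
\Psi_\psi(k_i/p_i)+\sum_jp_j\Psi_\psi(k_j/p_j)\le44\ell(B_i+B_0)\le88\ell B_i\;.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:needed}}\label{app:needed}

\begin{proof}
The context in round $t$ is $t$ itself, and rewards are Bernoulli. We draw the instance at random before the game. Let $i_*$ be uniform on $\{1,2\}$. Let $\zeta_1,\dots,\zeta_T$ be independent Bernoulli variables with mean $\eta=1/(2\sqrt T)$.

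For (a), each context has an independent, uniformly random optimal action with mean $3/4$. The other action has mean $1/4$. Base $i_*$ plays the optimal action. The other base plays it exactly when $\zeta_t=0$. The action that the learner observes is uniform and is independent of the past, $i_*$, $\zeta_t$ and the reward, so it carries no information.

For (b), base $i$ always plays action $i$. In context $t$, action $i_*$ has mean $3/4$ and the other action has mean $3/4-\zeta_t/2$.

In both cases, after averaging over the $\zeta_t$, the learner faces a two-armed Bernoulli bandit. Base $i_*$ has mean $3/4$ and the other base has mean $3/4-\eta/2$. Both means lie in $[1/2,3/4]$. The KL divergence between the two hypotheses about $i_*$ is therefore at most $T(\eta/2)^2/(3/16)=1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$. So in every round the learner picks the wrong base with probability at least $1/4$. Its expected regret is at least $T\eta/8=\sqrt T/16$, and some fixed instance attains this bound.
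\end{proof}

\end{document}
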